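\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Limit Sets of Projected Schemes:\\ A Short Proof Using the Unprojected Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected schemes with vanishing step sizes are a basic tool of constrained optimization, and their long-run behavior is governed by a perturbed sweeping process (PSP). The main theorem of Xia, Du, Jiang, Poor and Ren asserts that such a scheme converges to a connected, internally chain transitive invariant set of the PSP. In this article, we give a short direct proof. We follow each step before it is projected and treat the projection as a jump. A jump cannot increase the distance to a feasible trajectory, so the projections drop out of the error estimate. No discrete normal vectors, compactness in path space or limit set theorem are needed. For autonomous fields in finite dimension, we obtain the theorem as stated, without its summability conditions. Time-dependent fields and Hilbert spaces are covered under three provisos, and counterexamples show that the statement is false if any one is omitted. A small shift of the comparison trajectory extends the proof to noisy and compressed gradients on any closed convex subset of $\R^m$.
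\end{abstract}

\begin{IEEEkeywords}
Projected scheme, sweeping process, chain transitivity, stochastic approximation, compressed gradients.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Many methods of constrained optimization alternate a step in the ambient space with a projection onto a closed convex set $\K$:
\begin{equation}
  \label{eq:scheme}
  z_{k+1}=P_\K[z_k-h_{k+1}g_k],\qquad z_0\in\K .
\end{equation}
The direction $g_k$ is an exact, noisy or compressed evaluation of a vector field $\psi$, typically a gradient. When the step sizes vanish, one expects the iterates to follow the perturbed sweeping process (PSP)
\begin{equation}
  \label{eq:psp}
  -\dot x(t)\in\psi(t,x(t))+N_\K(x(t)).
\end{equation}
In \cite[Theorem 3]{Xia}, Xia \emph{et al.} stated that the iterates converge to a connected, internally chain transitive invariant set of \eqref{eq:psp}. Their Lyapunov criterion and their applications rest on this result. Their argument bounds the discrete velocities by a recursion, compares the linear interpolation of the iterates with a solution, and then appeals to the limit set theorem in \cite{Borkar}.

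For unconstrained schemes, results of this kind are due to Bena\"im \cite{Benaim96} and Bena\"im and Hirsch \cite{BH}. For constrained schemes, there are two established approaches. The first proves that the interpolated paths are equicontinuous, extracts a limit, and identifies it as a solution \cite{KC,KY,DN}. In \cite{BHS}, chain transitivity was obtained for general differential inclusions, and in \cite{GT} for hybrid systems. With noise, the equicontinuity step is delicate. In \cite{BM}, the authors pointed out a gap at this step in \cite{KY}, closed it for hyperrectangles, and left general convex sets open.

The second approach estimates the distance to a solution directly, as in Moreau's work on the catching-up algorithm \cite{Moreau}. A Kobayashi-type estimate for forward--backward iterations was given in \cite{CP}. In \cite[Theorem 6.1]{CS}, a finite-horizon estimate was derived from a one-sided Lipschitz condition by an energy comparison; this is the closest predecessor of our Lemma~\ref{lem:track}. The shortest proof of the theorem previously known to us is such an estimate followed by the limit set theorem of \cite{BH}.

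The usual energy comparison involves three points in each step. The field is evaluated at $z_k$, the discrete normal vector is attached at $z_{k+1}$, and the interpolated curve lies between them. Both mismatches have to be bounded. We instead use the discontinuous curve that leaves $z_k$ with velocity $-g_k$ and jumps to $z_{k+1}$ at the end of the step. There is then no discrete normal vector, and no modulus of continuity of the field is needed. We also start the comparison solutions on the limit set itself. One construction then gives both invariance and chain transitivity, and the chains need not be moved into the limit set afterwards.

Several ingredients are borrowed. Discarding a projection by comparison with a moving feasible point is familiar from online optimization \cite{Zinkevich}. Building chains by cutting a long piece of an orbit is classical \cite{Benaim96,HSZ,Borkar}, as is the connectedness argument. The use of an interior ball to control reflected noise goes back to Tanaka \cite{Tanaka}; see \cite{Dupuis} for stochastic approximation in convex sets. Our contributions are the following:
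\begin{itemize}
  \item We prove the convergence theorem from one differential inequality and one chain construction. The only result quoted about \eqref{eq:psp} is its well-posedness, which the statement itself presupposes.
  \item We show that the same computation handles noise on any closed convex subset of $\R^m$, without estimating the projection terms. This yields the convergence of compressed gradient methods.
  \item We show by counterexamples that the statement in \cite{Xia} needs correction for time-dependent fields and in infinite dimension. Our proof covers the corrected statement.
\end{itemize}

Section~\ref{sec:basic} fixes the notation, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:appl} treats noise and compression, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Basic Concepts and Notation}
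\label{sec:basic}

Let $\K$ be a nonempty closed convex subset of a real Hilbert space $\Hs$. Its normal cone at $x\in\K$ is $N_\K(x)=\{v\in\Hs:\langle v,y-x\rangle\le0,\ \forall y\in\K\}$. We write $d(x;S)$ for the distance from $x$ to a set $S$, and say that $z_k$ converges to $S$ if $d(z_k;S)\to0$. The main proof uses one property of the projection:
\begin{equation}
  \label{eq:proj}
  \|P_\K[v]-y\|\le\|v-y\|,\qquad \forall v\in\Hs,\ y\in\K .
\end{equation}

Throughout, $\psi:\R^+\times\Hs\to\Hs$ is measurable in $t$ and \emph{sweeping-regular} in the sense of \cite{Xia}. That is, there are locally integrable functions $L_R$ and $\beta$ such that $\psi(t,\cdot)$ is $L_R(t)$-Lipschitz on $\{\|x\|<R\}$ for each $R$, and $\|\psi(t,x)\|\le\beta(t)(1+\|x\|)$ on $\K$. By \cite[Theorem 1 and Proposition 2]{ET}, for $s\ge0$ and $a\in\K$ there is a unique locally absolutely continuous $x:[s,\infty)\to\K$ that satisfies $x(s)=a$ and \eqref{eq:psp} almost everywhere, and $x(t)$ depends continuously on $a$. We write $x(t)=\pi(t,s,a)$. If $\psi$ is \emph{autonomous}, i.e., independent of $t$, then $\pi(t,s,a)=\pi_{t-s}(a)$ for a semiflow $(\pi_t)_{t\ge0}$.

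\begin{definition}
  \label{def:chain}
  Let $\Omega\subseteq\K$ be nonempty and compact. An $(\varepsilon,T)$-chain in $\Omega$ from $a$ to $b$ consists of points $a=a_0,a_1,\dots,a_n=b$ of $\Omega$, with $n\ge1$, and times $s_0\ge T$, $s_{i+1}\ge s_i+T$, such that for $0\le i<n$
  \begin{subequations}
  \label{eq:chain}
  \begin{align}
    \|\pi(s_{i+1},s_i,a_i)-a_{i+1}\|&<\varepsilon, \label{eq:chain-a}\\
    d(\pi(t,s_i,a_i);\Omega)&<\varepsilon,\quad \forall t\in[s_i,s_{i+1}]. \label{eq:chain-b}
  \end{align}
  \end{subequations}
  The set $\Omega$ is internally chain transitive if such a chain exists for all $a,b\in\Omega$ and $\varepsilon,T>0$.
\end{definition}

In \cite{Xia}, chain transitivity and invariance are defined only for semiflows. In that case, \eqref{eq:chain-a} is the usual chain condition, and we shall see that \eqref{eq:chain-b} gives invariance. For a time-dependent field, \eqref{eq:chain-b} is an asymptotic form of invariance. Example~4 shows that the exact form can fail.

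The step sizes satisfy $h_k>0$, $h_k\to0$ and $\sum_k h_k=\infty$. The grid times are $t_0=0$ and $t_k=h_1+\dots+h_k$.

We use Gronwall's inequality in a form that allows downward jumps. Let $D$ be right-continuous, absolutely continuous between grid times, and satisfy $D(t_k)\le D(t_k^-)$. If $\dot D\le pD+q$ a.e. on $[s,t]$, with $p,q\ge0$ integrable, then
\begin{equation}
  \label{eq:gronwall}
  D(t)\le\Big(D(s)+\int_s^tq\Big)\exp\Big(\int_s^tp\Big).
\end{equation}
Indeed, $D(\tau)\exp(-\int_s^\tau p)-\int_s^\tau q$ is nonincreasing in $\tau$.

\section{From Trajectories to Iterates}
\label{sec:main}

\subsection{Facts on Perturbed Sweeping Processes}

By the definition of the normal cone, \eqref{eq:psp} says that for a.e. $t$
\begin{equation}
  \label{eq:vi}
  \langle\dot x+\psi(t,x),\,x-y\rangle\le0,\qquad\forall y\in\K .
\end{equation}
Take $y=x(t-\tau)$, divide by $\tau$ and let $\tau\downarrow0$. This gives
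\begin{equation}
  \label{eq:speed}
  \|\dot x\|^2\le-\langle\psi(t,x),\dot x\rangle,
  \quad\text{hence}\quad \|\dot x\|\le\|\psi(t,x)\| .
\end{equation}

\subsection{The Projected Euler Scheme with Vanishing Step Sizes}

Consider \eqref{eq:scheme} with $g_k=\psi(t_k,z_k)$. For $t_k\le t<t_{k+1}$, put
\begin{equation}
  \label{eq:paths}
  \begin{aligned}
    z(t)&=z_k, & w(t)&=z_k-(t-t_k)g_k,\\
    g(t)&=g_k, & e(t)&=g_k-\psi(t,z_k).
  \end{aligned}
\end{equation}
Here $e$ is the sampling error, and $w$ is the curve of unprojected steps. This curve may leave $\K$. At each grid time it jumps to its own projection: $w(t_{k+1})=P_\K[w(t_{k+1}^-)]$.

\begin{assumption}
  \label{as:main}
  The iterates and the field satisfy:
  \begin{itemize}
    \item (A1) The sequence $\{z_k\}$ is precompact.
    \item (A2) $\|\psi(t,x)\|\le\beta(1+\|x\|)$ on $\R^+\times\K$ for a constant $\beta$.
    \item (A3) For some $\ell\ge0$ with $\sup_s\int_s^{s+1}\ell<\infty$, and all $t\ge0$ and $x,y\in\K$,
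    \[
      \langle\psi(t,x)-\psi(t,y),x-y\rangle\ge-\ell(t)\|x-y\|^2 .
    \]
    \item (A4) $\int_s^{s+1}\|e(t)\|\,dt\to0$ as $s\to\infty$.
  \end{itemize}
\end{assumption}

Section~\ref{sec:compare} derives these conditions from those of \cite{Xia}. We first show that a solution which starts near a late iterate stays near the following ones.

\begin{lemma}
  \label{lem:track}
  Let Assumption~\ref{as:main} hold and let $\varepsilon,T>0$. For all sufficiently small $\delta>0$, if $s\ge1/\delta$, $a\in\K$ and $\|a-z(s)\|\le\delta$, then
  \[
    \|\pi(t,s,a)-z(t)\|<\varepsilon,\qquad\forall t\in[s,s+T].
  \]
\end{lemma}

\begin{proof}
  Let $\delta\le1$ and $x(t)=\pi(t,s,a)$. By \eqref{eq:speed} and (A2), $1+\|x\|\le(1+\|a\|)\exp(\beta T)$ on $[s,s+T]$. Hence $x,\dot x,z,g$ are bounded there by a constant $M$ independent of $s,a,\delta$. Also $\|w-z\|\le Mh$, where $h=\sup\{h_k:t_k>s\}$.

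  Put $D=\|x-w\|^2$. Since $x(t)\in\K$, \eqref{eq:proj} shows that $D$ does not increase at grid times. Between them $\dot w=-g$, so \eqref{eq:vi} with $y=z(t)$, followed by (A3), gives
  \begin{align*}
    \tfrac12\dot D
    &\le\langle\dot x+g,\,x-z\rangle+2M^2h\\
    &\le\langle\psi(t,z)+e-\psi(t,x),\,x-z\rangle+2M^2h\\
    &\le\ell\|x-z\|^2+2M\|e\|+2M^2h .
  \end{align*}
  As $\|x-z\|^2\le2D+2M^2h^2$, we obtain
  \[
    \dot D\le4\ell D+q,\qquad q=4\big(\ell M^2h^2+M\|e\|+M^2h\big).
  \]
  Let $\delta\to0$. Then $h$, $D(s)\le(\delta+Mh)^2$ and $\int_s^{s+T}q$ tend to zero uniformly in $s$ and $a$, while $\int_s^{s+T}\ell$ stays bounded. By \eqref{eq:gronwall}, $D$ tends to zero uniformly, and so does $\|x-z\|$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Under Assumption~\ref{as:main}, $\{z_k\}$ converges to its set $\Omega$ of cluster points, which is compact, connected and internally chain transitive for \eqref{eq:psp}. If $\psi$ is autonomous, then $\pi_T(\Omega)=\Omega$ for all $T\ge0$.
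\end{theorem}

\begin{proof}
  By (A1), $\Omega$ is nonempty and compact, and $d(z_k;\Omega)\to0$. If $\Omega$ split into two disjoint nonempty compact sets, the iterates would cross the gap between small neighborhoods of them infinitely often. This is impossible, since $\|z_{k+1}-z_k\|\le h_{k+1}\|g_k\|\to0$ by \eqref{eq:proj}. So $\Omega$ is connected.

  Fix $a,b\in\Omega$ and $\varepsilon,T>0$, and take $\delta\le\varepsilon/2$ from Lemma~\ref{lem:track} for the pair $(\varepsilon/2,2T)$. Choose $s_0\ge\max\{T,1/\delta\}$ such that $\|z(s_0)-a\|\le\delta$ and $d(z(t);\Omega)\le\delta$ for all $t\ge s_0$. Choose $s'\ge s_0+T$ with $\|z(s')-b\|\le\delta$. Cut $[s_0,s']$ at times $s_0<\dots<s_n=s'$ into pieces with lengths in $[T,2T]$. Pick $a_i\in\Omega$ within $\delta$ of $z(s_i)$, with $a_0=a$ and $a_n=b$. By the lemma, $\|\pi(t,s_i,a_i)-z(t)\|<\varepsilon/2$ on $[s_i,s_{i+1}]$. This gives both parts of \eqref{eq:chain}.

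  Now let $\psi$ be autonomous. The first link of the chain gives $d(\pi_T(a);\Omega)<\varepsilon$ for every $\varepsilon$, so $\pi_T(\Omega)\subseteq\Omega$ for every $T$. The last link then shows that $b$ is within $\varepsilon$ of the compact set $\pi_T(\Omega)$ for every $\varepsilon$, so $\Omega\subseteq\pi_T(\Omega)$.
\end{proof}

The Lyapunov criterion \cite[Theorem 4]{Xia} follows by the standard argument of \cite[Proposition 6.4]{Benaim99}, which we include. A continuous $V:\K\to\R$ is a \emph{Lyapunov function} for $\Lambda\subseteq\K$ if $V(\pi_t(x))\le V(x)$ for all $x\in\K$ and $t>0$, with strict inequality when $x\notin\Lambda$.

\begin{corollary}
  \label{cor:lyap}
  Let Assumption~\ref{as:main} hold with $\psi$ autonomous. If $V$ is a Lyapunov function for $\Lambda$ and $V(\Lambda)$ has empty interior, then $V$ is constant on $\Omega$ and $\Omega\subseteq\Lambda$.
\end{corollary}

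\begin{proof}
  Suppose that $V(a)<V(b)$ with $a,b\in\Omega$. Choose $v\notin V(\Lambda)$ strictly between these values, and let $A=\{x\in\Omega:V(x)\le v\}$. Each $x\in A$ has $V(x)<v$ or $x\notin\Lambda$, so $V(\pi_1(x))<v$. By compactness, there is $\eta>0$ with $V(\pi_t(x))\le v-\eta$ for all $x\in A$ and $t\ge1$. Since $V$ is uniformly continuous on $\Omega$, for small $\varepsilon$ no $(\varepsilon,1)$-chain leads from $a\in A$ to $b\notin A$. This contradicts Theorem~\ref{thm:main}. Thus $V$ is constant on the invariant set $\Omega$, which forces $\Omega\subseteq\Lambda$.
\end{proof}

\subsection{Relation to the Original Hypotheses}
\label{sec:compare}

Besides sweeping-regularity, \cite[Assumption 1]{Xia} requires that:
\begin{itemize}
  \item $\{z_k\}$ is bounded and $\sum_kh_k^3<\infty$;
  \item $\langle\psi(t,x)-\psi(t,y),x-y\rangle\ge\gamma(t)\|x-y\|^2$, where $\inf_{0\le t-s\le T}\int_s^t\gamma>-\infty$ for each $T$;
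  \item on each ball, $\|\psi(t_k,\cdot)-\psi(t_{k-1},\cdot)\|\le S_k$, where $\sum_kS_kh_k(S_k+h_k)<\infty$.
\end{itemize}

\emph{Autonomous fields in $\R^m$.} Boundedness gives (A1). Conditions (A2) and (A3) hold with the constants $\beta(0)$ and $\ell=|\gamma(0)|$, and $e=0$. Thus Theorem~\ref{thm:main} gives \cite[Theorem 3]{Xia} with no added hypothesis, and neither summability condition is used.

\emph{The general case.} Here the original statement is false as printed. We add three provisos, all automatic in the preceding case:
\begin{itemize}
  \item (P1) the iterates are precompact;
  \item (P2) the function $\beta$ can be taken constant;
  \item (P3) the bound $S_k$ applies to $\|\psi(t,\cdot)-\psi(t_{k-1},\cdot)\|$ for all $t\in[t_{k-1},t_k]$.
\end{itemize}
The argument in \cite{Xia} relies on counterparts of all three. It uses a finite-dimensional limit set theorem, a velocity bound uniform in time, and the numbers $S_k$ between grid times. Section~\ref{sec:examples} shows that none of the provisos can be omitted.

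With them, Assumption~\ref{as:main} holds. Indeed, (P1) and (P2) are (A1) and (A2). By (P3), $\int_0^\infty\|e\|^2\le\sum_kS_k^2h_k<\infty$, which gives (A4) by the Cauchy--Schwarz inequality. Condition (A3) is trivial if $\K$ is a point. Otherwise, fix $x\ne y$ in $\K$. By (A2),
\[
  \gamma(t)\le\kappa:=\beta\,(2+\|x\|+\|y\|)/\|x-y\| ,
\]
so (A3) holds with $\ell=\kappa-\gamma$.

\section{Application to Constrained Optimization}
\label{sec:appl}

In this section, $\Hs=\R^m$ and the directions $g_k$ in \eqref{eq:scheme} are arbitrary. We keep the notation \eqref{eq:paths}, so that $e$ now includes the noise.

\subsection{Schemes with Perturbed Inputs}

Noise is small only after integration, so (A4) must be weakened. We subtract the integrated noise from the comparison trajectory, after pulling that trajectory slightly into the interior of $\K$ to keep it feasible.

\begin{theorem}
  \label{thm:noise}
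  Lemma~\ref{lem:track}, Theorem~\ref{thm:main} and Corollary~\ref{cor:lyap} hold for arbitrary $g_k\in\R^m$ if (A4) is replaced by the condition that, for each $T>0$,
  \begin{equation}
    \label{eq:kc}
    \Delta(s):=\sup_{s\le t\le s+T}\Big\|\int_s^te\Big\|\to0\quad\text{as }s\to\infty .
  \end{equation}
\end{theorem}

\begin{proof}
  Translate so that $0\in\K$, restrict to the span of $\K$, and project $\psi$ and $g_k$ orthogonally onto this span. This preserves the iterates, the solutions and the hypotheses. We may therefore assume that $\K$ contains a closed ball $\mathbb{B}(c,\rho)$ with $\rho>0$.

  By \eqref{eq:kc}, (A1) and (A2),
  \[
    h_{k+1}g_k=\int_{t_k}^{t_{k+1}}\big(e(t)+\psi(t,z_k)\big)\,dt\to0 .
  \]
  Hence $z_{k+1}-z_k\to0$ and $w(t)-z(t)\to0$. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lyap} therefore apply once Lemma~\ref{lem:track} is established.

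  Let $x(t)=\pi(t,s,a)$ as in that lemma. The functions $x,\dot x,z,\psi(t,z)$ are uniformly bounded as before. Write $o(1)$ for terms that vanish as $\delta\to0$, uniformly in $s$, $a$ and $t\in[s,s+T]$. Set $\theta=\Delta(s)/\rho=o(1)$ and
  \[
    y(t)=(1-\theta)x(t)+\theta c-\int_s^te .
  \]
  Once $\theta\le1$, we have $y(t)\in(1-\theta)x(t)+\theta\,\mathbb{B}(c,\rho)\subseteq\K$. So $D=\|y-w\|^2$ does not increase at grid times. Between them,
  \[
    y-w=x-z+o(1),\qquad \dot y-\dot w=(1-\theta)\dot x+\psi(t,z),
  \]
  because the noise cancels in the derivative. By \eqref{eq:vi} and (A3),
  \begin{align*}
    \tfrac12\dot D&=\langle\dot x+\psi(t,z),\,x-z\rangle+o(1)\\
    &\le\ell\|x-z\|^2+o(1)\le2\ell D+(1+\ell)\,o(1).
  \end{align*}
  Since $D(s)=o(1)$, \eqref{eq:gronwall} gives $D=o(1)$. Hence $x-z=o(1)$.
\end{proof}

\begin{remark}
  Let $g_k=\psi(t_k,z_k)+U_{k+1}+r_{k+1}$, where the sampling error of $\psi$ satisfies (A4) and $r_k\to0$. Then \eqref{eq:kc} follows from the Kushner--Clark condition \cite{KC}
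  \[
    \lim_{n\to\infty}\ \sup_{k:\,0\le t_k-t_n\le T}\Big\|\sum_{j=n}^kh_jU_j\Big\|=0,\qquad\forall T>0 .
  \]
  Indeed, the contribution of $U$ to $\int_s^te$ is one such sum plus fractions of at most two terms $h_jU_j$. This is the perturbation model of \cite{Xia}.
\end{remark}

\subsection{Schemes with Compressed Gradients}

Let $\K$ be compact, and let $f\in C^1(\R^m)$ have a gradient that is Lipschitz on $\K$. The set of Karush--Kuhn--Tucker points is $\mathcal{L}=\{x\in\K:-\nabla f(x)\in N_\K(x)\}$.

\begin{corollary}
  \label{cor:kkt}
  Let $g_k=\nabla f(z_k)+U_{k+1}+r_{k+1}$, where $\{U_k\}$ is a martingale difference sequence with $\sup_k\mathbb{E}\|U_k\|^2<\infty$ and $r_k\to0$ a.s. If $\sum_kh_k^2<\infty$ and $f(\mathcal{L})$ has empty interior, then $\{z_k\}$ converges to $\mathcal{L}$ a.s.
\end{corollary}

\begin{proof}
  Take $\psi=\nabla f\circ P_\K$, so that (A1)--(A3) hold. The martingale $\sum_{j\le k}h_jU_j$ is bounded in $L^2$ and thus converges a.s., which gives \eqref{eq:kc}. By \eqref{eq:speed}, $\frac{d}{dt}f(x)\le-\|\dot x\|^2$ along solutions. If $f(\pi_t(a))=f(a)$ for some $t>0$, the solution is therefore constant on $[0,t]$, and $a\in\mathcal{L}$ by \eqref{eq:psp}. So $f$ is a Lyapunov function for $\mathcal{L}$, and Theorem~\ref{thm:noise} applies.
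\end{proof}

This covers the distributed method of \cite[Theorem 5]{Xia}. There, $f$ is an average of local objectives, and $g_k$ averages unbiased compressions of their noisy gradients at $z_k+\lambda_k(z_k-z_{k-1})$, where $\lambda_k\to0$. These points may leave $\K$, so we take the local objectives to be $C^1$ on $\R^m$. The conditional mean of $g_k$ is then $\nabla f(z_k)+o(1)$. Its conditional variance is bounded, since $\K$ is compact and the variances of the noise and of the compressors grow at most quadratically.

\section{Counterexamples}
\label{sec:examples}

Each example below has $\K=\Hs$ and satisfies \cite[Assumption 1]{Xia} with $\gamma=0$. For $i=1,2,3$, Example~$i$ satisfies all the provisos except (P$i$).

\textbf{\emph{Example 1}: Bounded iterates without cluster points.} View $\Hs=L^2([0,1];\mathbb{C})$ as a real Hilbert space. Let $\psi(z)(u)=-\mathrm{i}uz(u)$, $h_k=1/k$ and $z_0=1$. Then
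\[
  z_k(u)=\prod_{j=1}^k\Big(1+\frac{\mathrm{i}u}{j}\Big)=\exp(\mathrm{i}ut_k)\,Q_k(u).
\]
Here $|Q_k|\ge1$, and $Q_k$ converges uniformly because its $j$th factor is $1+O(j^{-2})$. So $\{z_k\}$ is bounded, $\|z_k\|\ge1$, and $z_k\to0$ weakly by the Riemann--Lebesgue lemma. The sequence has no cluster point in norm, and hence converges to no compact set.

\textbf{\emph{Example 2}: A field that grows in time.} Let $\Hs=\R$, $\psi(t,z)=(1+|t|)z$, $h_{k+1}=2/(1+t_k)$ and $z_0=1$. Since $(1+t_{k+1})^2\ge(1+t_k)^2+4$, we have $t_k\to\infty$ and $h_k=O(k^{-1/2})$. As $S_k=O(h_k)$, both summability conditions hold. The iterates are $z_k=(-1)^k$. However, $|\pi(t,s,a)|\le|a|\exp(s-t)$. In a given compact set, no $(1/2,T)$-chain can therefore end at $1$ when $T$ is large. So no internally chain transitive set contains the cluster point $1$. The constant-step momentum examples in \cite[Section IV-A]{Xia} use fields that grow in time, and we make no claim about them.

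\textbf{\emph{Example 3}: A field that the grid misrepresents.} Let $\Hs=\R$, $h_k=1/k$ and $z_0=1$. Put $\psi(t,z)=z-1$ at grid times and $\psi(t,z)=z$ otherwise. Then $S_k=0$ and $z_k=1$ for all $k$. The PSP generates the semiflow of $\dot x=-x$, whose only internally chain transitive set is $\{0\}$.

\textbf{\emph{Example 4}: Failure of exact invariance.} Let $\Hs=\R$, $\psi(t,z)=\exp(-|t|)$ and $S_k=h_k=1/k$. The iterates converge, and all three provisos hold. Every solution is strictly decreasing, so for $t>s$ the map $\pi(t,s,\cdot)$ sends no nonempty compact set into itself. For time-dependent fields, invariance must therefore be understood asymptotically, as in \eqref{eq:chain-b}.

\section{Conclusion}
\label{sec:conclusion}

In this article, we have given a direct proof that a projected scheme converges to a connected, internally chain transitive set of its PSP, and that this set is invariant when the field is autonomous. Along the unprojected steps, each projection is a jump that cannot increase the error, so it never has to be estimated. The same observation handles noisy and compressed gradients on closed convex subsets of $\R^m$. That extension uses an interior ball, and we leave open which noise conditions suffice for infinite-dimensional sets without one.

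\end{document}
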